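\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmin}{\mathop{\arg\min}}

\title{Partial Gaussian Graphical Model Estimation\\ without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $p$ rows of an $N\times N$ Gaussian precision matrix from $n$ observations, when these rows are $d$-sparse and the remaining block is arbitrary. We give an estimator whose Frobenius error is controlled by the diagonal of the precision matrix alone, once $n\gtrsim d\log N$. Under growth conditions on $d$ and $N$, the minimax squared error over matrices with diagonal at most one is shown to have order $pd\log N/n+pd^3(\log N/n)^2$. When the first term dominates, it equals $(2+o(1))\,pd\log(N/d)/n$, and with a bounded spectrum this formula extends to $d=o(n/\log N)$. A polynomial-time version of the estimator always matches the bound of Yuan and Zhang up to an absolute constant, needs fewer observations, and attains the sharp constant when the rows are sufficiently sparse.
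\end{abstract}

\section{Introduction}

Let $Z=(Y;X)\in\bR^p\times\bR^q$ be a centered Gaussian vector of responses and covariates, observed $n$ times independently, and let $N=p+q$. The zeros of its precision matrix
\[
\Omega^*=(\Sigma^*)^{-1}=\begin{bmatrix}\Omega^*_{yy}&\Omega^*_{yx}\\ \Omega^{*\top}_{yx}&\Omega^*_{xx}\end{bmatrix}
\]
are the missing edges of the conditional independence graph. Often only the edges that touch a response are of interest. They are recorded in the partial precision matrix $\Theta^*=(\Omega^*_{yy},\Omega^*_{yx})$, which one would like to estimate while assuming as little as possible about the rest of the model.

\citet{YZ} proposed a convex estimator for this task, the partial Gaussian graphical model (pGGM) estimator. If $S$ is the support of $\Theta^*$, their main theorem gives
\begin{equation}\label{eq:old}
\|\hat\Theta-\Theta^*\|_F^2=O(|S|\log N/n)\qquad\text{when}\qquad n\gtrsim |S|\log N .
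\end{equation}
The block $\Omega^*_{xx}$ need not be sparse, but it enters through the constants. Let $L$ be the largest eigenvalue of $\Omega^*$ and $M$ its largest diagonal entry. We will see that the two constants hidden in \eqref{eq:old} are at least $L^2$ and $(L/M)^2$. When $\Omega^*_{xx}$ is dense, $L/M$ can be of order $q$. Moreover, the sample size must exceed the total number of nonzero entries.

In this paper we determine how much of this dependence belongs to the problem itself. Suppose that each row of $\Theta^*$ has at most $d$ nonzero entries off the diagonal, and take $M=1$. Under the growth conditions of Theorem~\ref{thm:minimax}, the best possible squared error has order
\begin{equation}\label{eq:new}
\frac{pd\log N}{n}\left(1+\min\{L,d\}\,\frac{d\log N}{n}\right).
\end{equation}
Thus the spectrum affects only a second-order term, and its effect stops growing at $L=d$. Our results have the following features.
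\begin{itemize}
\item \textbf{Generality:} The upper bound (Theorem~\ref{thm:main}) requires no eigenvalue or incoherence condition. It holds once $n\gtrsim d\log N$, with an absolute constant.
\item \textbf{Optimality:} Both terms of \eqref{eq:new} are necessary (Theorem~\ref{thm:minimax}). Without a bound on $L$, the rate changes at $d\asymp\sqrt{n/\log N}$.
\item \textbf{Sharp Constant:} When the second term is negligible, the minimax squared error is $(2+o(1))\,pd\log(N/d)/n$.
\item \textbf{Tractability:} The estimator of Theorem~\ref{thm:main} examines $N^{O(d)}$ subsets. A convex version (Theorem~\ref{thm:convex}) runs in polynomial time and has a guarantee at least as good as \eqref{eq:old}, up to absolute constants. The spectrum enters its error only through rows with many nonzero entries.
\end{itemize}
Both estimators differ from the pGGM estimator, for which we claim no new bound.

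\subsection{Related Work}

For the partial model, \citet{WK} obtained entrywise bounds under a mutual incoherence condition. \citet{OJP} extended \eqref{eq:old} to structured penalties, with the same order of error and sample size. \citet{CRZZ} studied the related model in which the regression matrix of $Y$ on $X$ is sparse.

For a full precision matrix, rates under eigenvalue or compatibility conditions are due to \citet{RBLZ}, \citet{SZ} and \citet{CLZ}, among others. The last paper gives the minimax Frobenius rate, up to constants, over a well-conditioned class. Exhaustive search is known to remove condition numbers from graph selection \citep{MVL} and from prediction in sparse regression \citep{Ver}. Applying such a prediction bound row by row gives a squared Frobenius error of order $ML|S|\log N/n$. This is the best bound without a condition number that we can extract from earlier work. Theorem~\ref{thm:main} replaces its factor $L$ by $M+\min\{L,dM\}\,d\log N/n$.

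The constant $2$ goes back to the Gaussian sequence model \citep{DJHS} and is known for regression with independent Gaussian covariates \citep{SC,GGWM}. The work closest to our upper bound is that of \citet{JM18}, who soft-threshold a debiased Lasso and obtain a sharp bound in terms of the diagonal of the design precision matrix. Their analysis assumes bounded eigenvalues. For an unknown design covariance, it also needs the coefficient vector or the rows of the design precision matrix to have $o(\sqrt n/\log N)$ nonzero entries. We follow their plan of debiasing and then thresholding. The one-step correction is due to \citet{ZZ}, and choosing it by a convex program is due to \citet{JM14}. Our program differs in that it bounds the bias jointly over groups of $d$ coordinates, relative to the prediction error of the initial estimate. This removes both restrictions.

\citet{RSZZ} and \citet{CG} showed that a single entry or coefficient cannot be estimated with error much below $d\log N/n$, by hiding $d$ weakly correlated neighbors. Our second-order lower bound applies their device to a nearly degenerate linear combination of variables, so that one hidden neighborhood moves a whole block of entries.

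\subsection{Notation}

We assume $p\ge1$ and $N\ge2$, and allow $q=0$.
\begin{itemize}
\item $S_i=\{j\ne i:\Omega^*_{ij}\ne0\}$ and $s_i=|S_i|$ for $i\le p$; $s=\sum_{i\le p}s_i$, so that $|S|=p+s$.
\item $M=\max_{j\le N}\Omega^*_{jj}$, $M_y=\max_{i\le p}\Omega^*_{ii}$ and $L=\lambda_{\max}(\Omega^*)$.
\item $L_d=\min\{L,(d+1)M\}$: a bound on the eigenvalues of every principal submatrix of $\Omega^*$ of order at most $d+1$.
\item $\|u\|_0$: the number of nonzero entries of $u$; $u_J$: its restriction to $J$; $\bar J$: the complement of $J$.
\item $\|A\|_2$, $\|A\|_F$: the spectral and Frobenius norms; $A_{i\cdot}$, $A_{\cdot j}$: a row and a column of $A$.
\item $\mathrm{soft}_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$, applied coordinatewise.
\item $c$, $C$: positive absolute constants that may change from line to line; $C_0$: a fixed, sufficiently large absolute constant.
\end{itemize}

\subsection{Outline}

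Section~\ref{sec:model} recalls the pGGM bound and defines our estimator. Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:alg} the polynomial-time version. Section~\ref{sec:special} discusses two special cases and Section~\ref{sec:end} concludes. The longer proofs are in Appendix~\ref{app}.

\section{Sparse Partial Precision Matrix Estimation}\label{sec:model}

\subsection{The Penalized Partial Likelihood}

The pGGM estimator minimizes
\[
-\log\det\Omega_{yy}+\Tr(\Sigma^n_{yy}\Omega_{yy})+2\Tr(\Sigma^{n\top}_{yx}\Omega_{yx})+\Tr(\Sigma^n_{xx}\Omega_{yx}^\top\Omega_{yy}^{-1}\Omega_{yx})
\]
plus an $\ell_1$-penalty, where $\Sigma^n$ is the sample covariance matrix. Theorem~1 and Corollary~1 of \citet{YZ} bound its Frobenius error, except with probability $\eta+e^{-cn}$, by
\begin{equation}\label{eq:YZ}
1.5\,c_0\,\gamma_0\beta_0^{-1}\sqrt{|S|\log(10N^2/\eta)/n}.
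\end{equation}
One of their hypotheses is that this quantity is smaller than a radius $r_0\le\lambda_{\min}(\Omega^*_{yy})/2$. Here $c_0\ge2$, $\gamma_0\ge16\max_j\Sigma^*_{jj}$, and
\[
\beta_0=\frac{\min\{\lambda_{\max}(\Omega^*_{yy})^{-1},\lambda_{\min}(\Sigma^*_{xx})\}}{80\,\lambda_{\max}(\Omega^*_{yy})}\min\left\{2,\frac{3}{8\psi}\right\},
\qquad
\psi=\frac{\lambda_{\max}(\Omega^*_{yx}\Sigma^*_{xx}\Omega^{*\top}_{yx})}{\lambda_{\min}(\Omega^*_{yy})}.
\]
The following estimate allows us to compare these constants with ours.

\begin{proposition}\label{prop:old}
Let $\bar\kappa=L\max_j\Sigma^*_{jj}$. Then
\[
\gamma_0/\beta_0\ge256\,\lambda_{\max}(\Omega^*_{yy})\,\bar\kappa\ge256L,\qquad \gamma_0/(r_0\beta_0)\ge512\,\bar\kappa\ge512L/M .
\]
In particular, the bound \eqref{eq:YZ} requires $n\ge\bar\kappa^2|S|\log(N/\eta)$.
\end{proposition}

\subsection{A Jointly Corrected Estimator}\label{sec:est}

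As in neighborhood selection \citep{MB}, we work one row at a time. Fix $i\le p$, let $y\in\bR^n$ be the $i$th column of the data matrix, and let $D$ consist of the other $N-1$ columns. Then
\begin{equation}\label{eq:reg}
y=D\theta^*+\varepsilon,\qquad\theta^*=-\Omega^*_{-i,i}/\Omega^*_{ii},\qquad\varepsilon\sim\cN(0,\sigma^2I),\qquad\sigma^2=1/\Omega^*_{ii},
\end{equation}
with $\varepsilon$ independent of $D$. We usually suppress the index $i$.

The inputs are an integer $d\ge1$, a confidence parameter $\eta\in(0,1/2]$, an accuracy parameter $\alpha\in(0,1]$, and a number $k\in[1,N]$ that sets the threshold. Put
\[
\ell=\log(N/\eta),\qquad t=\sqrt{2\log(N/(k\eta))}\le\sqrt{2\ell}.
\]

\noindent\textbf{Step 1 (pilot).} Compute
\begin{equation}\label{eq:pilot}
\check\theta\in\argmin_{\|\theta\|_0\le d}\left\{n\log\|y-D\theta\|_2^2+300\,\ell\,\|\theta\|_0\right\},
\end{equation}
and let $\hat\varepsilon=y-D\check\theta$ and $\hat\sigma^2=\|\hat\varepsilon\|_2^2/n$.

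\smallskip
\noindent\textbf{Step 2 (correction).} Let $(\hat a,V)$ minimize $a$ over $a\ge0$ and $V\in\bR^{n\times(N-1)}$, subject to $\max_j\|V_{\cdot j}\|_2^2\le a/n$ and
\begin{equation}\label{eq:joint}
\big\|((V^\top D-I)u)_J\big\|_2\le\frac{\alpha}{50}\sqrt{\frac an}\,\|Du\|_2
\qquad\text{whenever } |J|\le d,\ \|u\|_0\le2d .
\end{equation}
Among the minimizers take the one with least $\|V\|_F$, so that $(\hat a,V)$ depends on $D$ only.

\smallskip
\noindent\textbf{Step 3 (thresholding).} Set
\[
\hat\theta=\mathrm{soft}_\tau\big(\check\theta+V^\top\hat\varepsilon\big),\qquad\tau=(1+\alpha)(t+\alpha\sqrt\ell)\,\hat\sigma\sqrt{\hat a/n}.
\]

\noindent\textbf{Step 4 (output).} Set $\hat\Theta_{ii}=1/\hat\sigma^2$ and $\hat\Theta_{i,-i}=-\hat\theta^\top/\hat\sigma^2$.

\smallskip
If $n\ge2d$, then almost surely $V=0$ is feasible for large $a$, so the minimum in Step~2 exists by compactness. It is positive because $a=0$ is infeasible. If desired, $\hat\Omega_{yy}$ may be projected onto the symmetric positive semidefinite matrices, which cannot increase the Frobenius error.

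The number $\hat a$ controls the variance of the corrected coordinates, and \eqref{eq:joint} keeps their bias small relative to the threshold. The program never estimates $\Omega^*_{xx}$. That block is used only in the analysis, to exhibit a feasible point.

\section{Theoretical Analysis}\label{sec:theory}

Two quantities appear in the error bound.

\begin{definition}\label{def:B}
Let
\[
\bar M=\max\left\{M,\ \frac{C_0L_d\,d\ell}{\alpha^2n}\right\},\qquad
B=\sqrt{2s\log\frac{N}{k\eta}}+C\alpha\sqrt{s\ell}+C\sqrt{pk+|S|\log\frac1\eta}.
\]
\end{definition}

We first describe the output of Steps 1 and 2.

\begin{proposition}\label{prop:steps}
Assume $\max_is_i\le d$ and $n\ge C_0\alpha^{-2}d\ell$. With probability at least $1-\eta/4$, every row satisfies $\hat a\le(1+\alpha)\bar M$ and
\[
\|D(\check\theta-\theta^*)\|_2\le50\sigma\sqrt{s_i\ell},\qquad
\big|\|\hat\varepsilon\|_2^2-\|\varepsilon\|_2^2\big|\le C\sigma^2s_i\ell,\qquad
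|\hat\sigma/\sigma-1|\le\alpha/2 .
\]
\end{proposition}

Our main result follows.

\begin{theorem}\label{thm:main}
Let $\Omega^*$ be any positive definite matrix with $\max_{i\le p}s_i\le d$. If $n\ge C_0\alpha^{-2}d\ell$, then with probability at least $1-\eta$,
\[
\|\hat\Theta-\Theta^*\|_F\le B\sqrt{M_y\bar M/n}.
\]
\end{theorem}

A simpler form results if we give up the leading constant.

\begin{corollary}\label{cor:rate}
Take $\alpha=k=1$. If $\max_is_i\le d$ and $n\ge C_0d\ell$, then with probability at least $1-\eta$,
\[
\|\hat\Theta-\Theta^*\|_F^2\le CM_y\left(M+\min\{L,dM\}\frac{d\ell}{n}\right)\frac{p\log(1/\eta)+s\ell}{n}.
\]
\end{corollary}
\begin{proof}
We have $B^2\le C(p\log(1/\eta)+s\ell)$ and $L_d\le2\min\{L,dM\}$.
\end{proof}

If the sparsity is unknown, one may take $d=\lfloor n/(C_0\ell)\rfloor$. The squared error is then at most $CM_yL|S|\ell/n$, which by Proposition~\ref{prop:old} is already at most an absolute constant times the square of \eqref{eq:YZ}.

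We next show that Theorem~\ref{thm:main} cannot be improved.

\begin{definition}
For $\Lambda\in\{2,3,\dots\}\cup\{\infty\}$, let $\mathcal G(d,\Lambda)$ be the set of positive definite $\Omega^*$ with $M\le1$, $L\le\Lambda$ and $\max_{i\le p}s_i\le d$. The minimax squared error $\cR$ is the infimum of all $x$ for which some estimator satisfies
\[
\sup_{\Omega^*\in\mathcal G(d,\Lambda)}\Pr\big(\|\hat\Theta-\Theta^*\|_F^2>x\big)\le1/4 .
\]
\end{definition}

\begin{theorem}\label{thm:minimax}
Fix $\gamma\in(0,1/2)$ and let $m=\min\{\Lambda,d\}$. Consider a sequence of problems with $N\to\infty$, $\log^2N=o(n)$, $1\le d\le N^{1-\gamma}$ and $d\log N\le c_1n$, where $c_1>0$ is a small absolute constant.
\begin{enumerate}
\item[(a)] If $md\log N=o(n)$, then
\[
\cR=(2+o(1))\,\frac{pd\log(N/d)}{n}.
\]
\item[(b)] If $d\le N^{1/2-\gamma}$ and $N\ge pd/m$, then for large $N$, with constants depending only on $\gamma$,
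\[
\cR\asymp\frac{pd\log N}{n}\left(1+\frac{md\log N}{n}\right).
\]
\end{enumerate}
\end{theorem}

The condition $N\ge pd/m$ is automatic when $\Lambda\ge d$, and in particular when the eigenvalues are unrestricted. Part (b) shows that the formula in (a) fails once $md\log N/n$ is large. All matrices used in the lower bounds satisfy $\Omega^*\succeq I/6$, so adding this assumption would not change either answer.

\section{Numerical Algorithm}\label{sec:alg}

Step~1 searches over $N^{O(d)}$ supports, and \eqref{eq:joint} consists of $N^{O(d)}$ spectral norm constraints. We now replace both by second-order cone programs of polynomial size. Let $w_j=\|D_{\cdot j}\|_2/\sqrt n$ and $\|u\|_w=\sum_jw_j|u_j|$. The \emph{convex estimator} makes three changes to Section~\ref{sec:est}.
\begin{itemize}
\item The pilot \eqref{eq:pilot} is replaced by the square-root Lasso \citep{BCW},
\[
\check\theta\in\argmin_\theta\big\{\|y-D\theta\|_2+12\sqrt\ell\,\|\theta\|_w\big\}.
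\]
\item The constraint \eqref{eq:joint} is replaced by the entrywise one of \citet{JM14},
\begin{equation}\label{eq:entry}
|(V^\top D-I)_{jj'}|\le26\,w_{j'}\sqrt{a\ell/n}\qquad\text{for all }j,j'.
\end{equation}
\item After Step~3, $\hat\theta$ is replaced by its Euclidean projection onto
\[
\mathcal C=\big\{\theta:\ \|\theta-\check\theta\|_w\le\alpha\hat\sigma,\ \ \|D(\theta-\check\theta)\|_2^2\le\alpha\hat\sigma^2\sqrt{n\ell}\,\big\}.
\]
\end{itemize}
The projection is a safeguard. In a row sparse enough for the entrywise correction to work, $\mathcal C$ contains $\theta^*$ and the projection does no harm. In any other row, $\mathcal C$ is small enough to preserve the error bound of the pilot. The convex estimator does not use $d$.

\begin{definition}
Let $|u|_*=\sum_j(\Sigma^*_{jj})^{1/2}|u_j|$. The compatibility constant $\kappa$ is the smallest number, at least one, such that $|u_T|_*^2\le\kappa|T|\,u^\top\Sigma^*u$ whenever $|T|\le d$ and $|u_{\bar T}|_*\le6|u_T|_*$.
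\end{definition}

The Cauchy--Schwarz inequality gives $\kappa\le\bar\kappa$.

\begin{theorem}\label{thm:convex}
Assume $\max_is_i\le d$ and $n\ge C_0\alpha^{-2}\kappa d\ell$. Call row $i$ a hub if $C_0\kappa^2s_i^2\ell>\alpha^2n$, and let $s_{\rm hub}$ be the sum of $s_i$ over the hubs. With probability at least $1-\eta$, the convex estimator satisfies
\[
\|\hat\Theta-\Theta^*\|_F\le B\sqrt{M_yM/n}+C\sqrt{M_yL\kappa\,s_{\rm hub}\,\ell/n}.
\]
\end{theorem}

\begin{corollary}\label{cor:compare}
Assume $\max_is_i\le d$. The convex estimator has the following properties.
\begin{enumerate}
\item[(a)] If $\alpha=k=1$ and $n\ge C_0\bar\kappa d\ell$, then with probability at least $1-\eta$ its error is at most an absolute constant times \eqref{eq:YZ}.
\item[(b)] If $M\le1$, $N\to\infty$, $d\le N^{1-\gamma}$ and $\kappa^2d^2\log N=o(n)$, then with $k=d$, $\eta$ fixed and $\alpha\to0$ slowly enough, its squared error is at most $(2+o(1))\,pd\log(N/d)/n$ with probability at least $1-\eta$.
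\end{enumerate}
\end{corollary}
\begin{proof}
In (a) the bound of Theorem~\ref{thm:convex} is at most $C\sqrt{M_yL\bar\kappa|S|\ell/n}$. Proposition~\ref{prop:old} gives $M_yL\bar\kappa\le(\lambda_{\max}(\Omega^*_{yy})\bar\kappa)^2\le(\gamma_0/\beta_0)^2$. In (b) there are eventually no hubs, and $B^2\le(2+o(1))\,pd\log(N/d)$ because $\log(N/d)\ge\gamma\log N\to\infty$.
\end{proof}

As an illustration, make the covariate block dense as in the simulations of \citet{YZ}, by adding the all-one matrix to it. Let $\Omega^*=\Omega^\circ+vv^\top$, where $v$ is the indicator vector of the covariates and $\Omega^\circ$ has eigenvalues in $[1/2,2]$ and at most $d$ off-diagonal nonzeros per row. Then $L\ge q$ and $M\le3$, so \eqref{eq:YZ} requires $n\gtrsim q^2|S|\ell$. On the other hand, $u^\top\Sigma^*u\ge2x^\top u-x^\top\Omega^*x$ for all $x$. Taking $x$ to be half the component of $u$ orthogonal to $v$ gives $u^\top\Sigma^*u\ge(\|u\|_2^2-\|u\|_1^2/q)/2$, so $\kappa\le C$ once $q/d$ is large. The convex estimator therefore has squared error $O(|S|\ell/n)$ as soon as $n\gtrsim d^2\ell$.

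\section{Two Special Cases}\label{sec:special}

\subsection{Univariate Response}

For $p=1$ the problem is sparse linear regression with unknown noise level and unknown design covariance. For fixed $\Lambda$, Theorem~\ref{thm:minimax}(a) gives the sharp constant up to $d=o(n/\log N)$, although the design precision matrix may be dense. This includes the range $d\gg\sqrt n$, where a single coefficient cannot be estimated at the rate $\sqrt{\log N/n}$. The two facts are compatible because \eqref{eq:joint} allows a few coordinates to be strongly biased while keeping the total bias small.

\subsection{The Full Graphical Model}

For $q=0$ the target is the whole precision matrix. If only the diagonal is bounded, Theorem~\ref{thm:minimax}(b) gives
\[
\cR\asymp\frac{pd\log p}{n}+\frac{pd^3\log^2p}{n^2}.
\]
If the spectrum is also bounded, part (a) gives $\cR\sim2pd\log(p/d)/n$ for $d=o(n/\log p)$. Under the growth conditions of the theorem, the customary eigenvalue assumption thus changes nothing, not even the constant, when $d^2\log p=o(n)$. It changes the rate when $d^2\log p/n\to\infty$.

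\section{Conclusion}\label{sec:end}

We have shown that (i) a sparse partial precision matrix can be estimated from $O(d\log N)$ observations without eigenvalue conditions; (ii) the first-order minimax error depends only on the diagonal and has constant $2$; (iii) the spectrum contributes an unavoidable second-order term; and (iv) a polynomial-time estimator attains the sharp constant for sufficiently sparse rows, while always retaining the earlier guarantee.

We have not determined the second-order term outside the range of Theorem~\ref{thm:minimax}(b). We also do not know a polynomial-time estimator with the full guarantee of Theorem~\ref{thm:main}. The low-degree lower bounds of \citet{KKMR} suggest that none exists when $n$ is much smaller than $d^2$.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:old}}

Write $\lambda=\lambda_{\max}(\Omega^*_{yy})$ and $\phi=\lambda_{\min}(\Sigma^*_{xx})$. Block inversion gives
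$\Omega^*_{xx}=(\Sigma^*_{xx})^{-1}+\Omega^{*\top}_{yx}(\Omega^*_{yy})^{-1}\Omega^*_{yx}$, and the last term has spectral norm at most $\psi/\phi$. Hence
\[
L\le\lambda+\lambda_{\max}(\Omega^*_{xx})\le(2+\psi)\max\{\lambda,1/\phi\}.
\]
Since $\max\{1/2,8\psi/3\}\ge(2+\psi)/5$, we get $\beta_0^{-1}\ge16\lambda L$, and so $\gamma_0/\beta_0\ge256\lambda\bar\kappa$. The other claims follow from $r_0\le\lambda/2$ and $\Sigma^*_{11}\ge1/\Omega^*_{11}\ge1/\min\{\lambda,M\}$. \qed

\subsection{Proof of Proposition~\ref{prop:steps}}

For a given row, let $\Sigma=\Sigma^*_{-i,-i}$, $\hat\Sigma=D^\top D/n$, $\|u\|_\Sigma^2=u^\top\Sigma u$ and $K=\Sigma^{-1}$. Since $K$ is a Schur complement of $\Omega^*$, we have $K\preceq\Omega^*_{-i,-i}$. We also write
\[
\delta=\check\theta-\theta^*,\qquad\Delta_i=\big|\|\hat\varepsilon\|_2^2-\|\varepsilon\|_2^2\big|/(n\sigma^2).
\]

\begin{lemma}\label{lem:event}
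If $n\ge C_0d\ell$, then with probability at least $1-\eta/4$ the following hold in every row.
\begin{enumerate}
\item[(a)] $\big|\|\varepsilon\|_2^2/(n\sigma^2)-1\big|\le C\sqrt{\ell/n}\le1/2$.
\item[(b)] $|\varepsilon^\top Du|\le\sigma\sqrt{17\ell\|u\|_0}\,\|Du\|_2$ for all $u$.
\item[(c)] If $\|u\|_0+\|u'\|_0\le h\le3d$ and $x,x'\in\mathrm{span}\{u,Ku'\}$, then
\[
|x^\top(\hat\Sigma-\Sigma)x'|\le13\sqrt{h\ell/n}\,\|x\|_\Sigma\|x'\|_\Sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\ell>1$. By \citet[Lemma~1]{LM}, each of the events $\chi^2_h>h+2\sqrt{hx}+2x$ and $\chi^2_h<h-2\sqrt{hx}$ has probability at most $e^{-x}$. In a given row, (a) therefore fails with probability at most $2e^{-5\ell}$. Given $D$, the projection of $\varepsilon$ onto the span of $h$ given columns has squared norm at most $17\sigma^2h\ell$, except with probability $e^{-5h\ell}$. These bounds, over all sets of columns, imply (b).

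For (c), fix two supports of total size $h$; there are at most $(2N)^h$ choices. The vectors $u+Ku'$ with these supports form a deterministic subspace of dimension at most $h$. Applying $D$ to a $\Sigma$-orthonormal basis of it gives a standard Gaussian matrix with $n$ rows and at most $h$ columns. By \citet[Theorem~II.13]{DS}, its singular values are within $\sqrt h+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$. Take $x^2=10h\ell$ and put $\varrho=(\sqrt h+x)/\sqrt n\le1$. The relative error of the bilinear form is then at most $2\varrho+\varrho^2\le13\sqrt{h\ell/n}$.

The total failure probability is at most
\[
N\Big(2e^{-5\ell}+\sum_{h\ge1}\big(N^h+2(2N)^h\big)e^{-5h\ell}\Big)\le2\eta^5\le\eta/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
We work on the event of Lemma~\ref{lem:event}. Let $\check s=\|\check\theta\|_0$. By (b),
\begin{equation}\label{eq:low}
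\|\hat\varepsilon\|_2^2-\|\varepsilon\|_2^2=\|D\delta\|_2^2-2\varepsilon^\top D\delta\ge\tfrac12\|D\delta\|_2^2-34\sigma^2\ell(s_i+\check s).
\end{equation}
For $x,x'\in[0,1]$ we have $e^{x-x'}-1\le2x-x'/2$. Comparing $\check\theta$ with $\theta^*$ in \eqref{eq:pilot} and using (a), we obtain
\begin{equation}\label{eq:up}
\|\hat\varepsilon\|_2^2-\|\varepsilon\|_2^2\le\|\varepsilon\|_2^2\big(e^{300\ell(s_i-\check s)/n}-1\big)\le300\sigma^2\ell\,(4s_i-\check s/4).
\end{equation}
Together these give $\tfrac12\|D\delta\|_2^2+41\sigma^2\ell\check s\le1234\sigma^2\ell s_i$. Hence $\|D\delta\|_2\le50\sigma\sqrt{s_i\ell}$ and $\check s\le31s_i$. Returning to \eqref{eq:low} and \eqref{eq:up}, we get $\Delta_i\le Cs_i\ell/n$. It follows that
\[
|\hat\sigma/\sigma-1|\le|\hat\sigma^2/\sigma^2-1|\le C\sqrt{\ell/n}+\Delta_i\le\alpha/2 .
\]

It remains to show that $V^*=DK/n$ is feasible with $a=(1+\alpha)\bar M$. Part (c) with $h=1$ gives
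\begin{equation}\label{eq:col}
n\|V^*_{\cdot j}\|_2^2=(K\hat\Sigma K)_{jj}\le\big(1+13\sqrt{\ell/n}\big)K_{jj}\le(1+\alpha)M .
\end{equation}
Let $\|u\|_0\le2d$, and let $u'$ be a unit vector with $\|u'\|_0\le d$. Then $\|Ku'\|_\Sigma^2=u'^\top Ku'\le L_d$, and $\|u\|_\Sigma^2\le2\|Du\|_2^2/n$ by (c). Since $V^{*\top}D-I=K(\hat\Sigma-\Sigma)$, part (c) also yields
\[
\big|u'^\top(V^{*\top}D-I)u\big|\le\frac{13\sqrt{6L_d\,d\ell}}{n}\,\|Du\|_2\le\frac{\alpha}{50}\sqrt{\frac{\bar M}{n}}\,\|Du\|_2 .
\]
Taking the supremum over $u'$ supported on $J$ gives \eqref{eq:joint}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The three lemmas below apply to both estimators. Put
\[
\nu=\sigma\sqrt{\hat a/n},\qquad\xi=V^\top\varepsilon/\nu,\qquad b=(I-V^\top D)\delta,\qquad\chi_i=\sqrt n\left(\frac{\|\varepsilon\|_2^2}{n\sigma^2}-1\right),
\]
so that $\check\theta+V^\top\hat\varepsilon=\theta^*+\nu\xi+b$. We collect the noise in row $i$ into
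\[
R_i^2=\sum_{j\in S_i}\xi_j^2+(1+s_i)\chi_i^2+\sum_j(|\xi_j|-t)_+^2 .
\]

\begin{lemma}\label{lem:noise}
If $n\ge C_0\ell$, then $\sum_{i\le p}R_i^2\le C(pk+|S|\log(1/\eta))$ with probability at least $1-\eta/2$.
\end{lemma}

\begin{proof}
Since $(\hat a,V)$ depends on $D$ only, each $\xi_j$ is, given $D$, centered Gaussian with variance at most one. We use no independence between coordinates or between rows. Let $x=\log(4/\eta)$. The $L^x$-norm of $\xi_j^2$ is at most $Cx$, and by the chi-square tail bound that of $\chi_i^2$ is at most $C(x+x^2/n)\le Cx$. By Minkowski's inequality, the first two terms of $R_i^2$, summed over $i$, have $L^x$-norm at most $C|S|x$. By Markov's inequality, this sum exceeds $e$ times its norm with probability at most $e^{-x}=\eta/4$.

For the third term,
\[
\bE(|\xi_j|-t)_+^2\le\int_0^\infty2v\,e^{-(t+v)^2/2}\,dv\le2e^{-t^2/2}=2k\eta/N .
\]
Its sum over $i$ and $j$ therefore exceeds $8pk$ with probability at most $\eta/4$.
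\end{proof}

\begin{lemma}\label{lem:soft}
Suppose that $|\hat\sigma/\sigma-1|\le\alpha/2$, and that $b=b'+b''$ with $\|b'\|_2\le\alpha\nu\sqrt{s_i\ell}$ and $\|b''\|_\infty\le\alpha\nu\sqrt\ell$. Then the vector of Step~3 satisfies
\[
\|\hat\theta-\theta^*\|_2\le\nu\big(t\sqrt{s_i}+C\alpha\sqrt{s_i\ell}+2R_i\big).
\]
\end{lemma}

\begin{proof}
The ratio of $\tau$ to $\nu(t+\alpha\sqrt\ell)$ lies in $[1,1+2\alpha]$. Let $\theta'=\mathrm{soft}_\tau(\theta^*+\nu\xi+b'')$. Soft thresholding is $1$-Lipschitz, so $\|\hat\theta-\theta'\|_2\le\|b'\|_2$. For $j\in S_i$,
\[
|\theta'_j-\theta^*_j|\le\tau+\nu|\xi_j|+\|b''\|_\infty\le\nu\big(t+C\alpha\sqrt\ell+|\xi_j|\big).
\]
For $j\notin S_i$ we have $|\theta'_j|\le\nu(|\xi_j|-t)_+$, because $\tau\ge\nu t+\|b''\|_\infty$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:row}
We have $\|\Theta^*_{i\cdot}\|_2^2\le M_y\min\{L,(1+s_i)M\}$. If $|\hat\sigma/\sigma-1|\le\alpha/2$, then for any vector $\hat\theta$ used in Step~4,
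\[
\|\hat\Theta_{i\cdot}-\Theta^*_{i\cdot}\|_2\le\frac{1+3\alpha}{\sigma^2}\|\hat\theta-\theta^*\|_2+4R_i\sqrt{\frac{M_yM}{n}}+4\Delta_i\|\Theta^*_{i\cdot}\|_2 .
\]
\end{lemma}

\begin{proof}
With $J=S_i\cup\{i\}$, we have $\|\Theta^*_{i\cdot}\|_2^2=((\Omega^*_{JJ})^2)_{ii}\le\lambda_{\max}(\Omega^*_{JJ})\,\Omega^*_{ii}$, which gives the first claim. Padding $\hat\theta-\theta^*$ with a zero in position $i$, we have
\[
\hat\Theta_{i\cdot}-\Theta^*_{i\cdot}=-(\hat\theta-\theta^*)^\top/\hat\sigma^2+(\sigma^2/\hat\sigma^2-1)\,\Theta^*_{i\cdot}.
\]
Now use $\sigma^2/\hat\sigma^2\le1+3\alpha\le4$, $|\hat\sigma^2/\sigma^2-1|\le|\chi_i|/\sqrt n+\Delta_i$ and $|\chi_i|\sqrt{1+s_i}\le R_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Proposition~\ref{prop:steps} and Lemma~\ref{lem:noise}. Let $b'$ keep the $d$ entries of $b$ that are largest in absolute value (all of them if $d\ge N-1$), and let $b''=b-b'$. Since $\|\delta\|_0\le2d$, the constraint \eqref{eq:joint} gives
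\[
\|b'\|_2\le\alpha\nu\sqrt{s_i\ell},\qquad\|b''\|_\infty\le\|b'\|_2/\sqrt d\le\alpha\nu\sqrt\ell .
\]
Thus Lemma~\ref{lem:soft} applies. We also have $\nu/\sigma^2\le\sqrt{(1+\alpha)M_y\bar M/n}$ and
\[
\Delta_i\|\Theta^*_{i\cdot}\|_2\le C\frac{s_i\ell}{n}\sqrt{M_yL_d}\le C\alpha\sqrt{\frac{M_y\bar M s_i\ell}{n}} .
\]
Lemma~\ref{lem:row} and $t\le\sqrt{2\ell}$ now yield
\begin{equation}\label{eq:rowfinal}
\|\hat\Theta_{i\cdot}-\Theta^*_{i\cdot}\|_2\le\sqrt{M_y\bar M/n}\,\big(t\sqrt{s_i}+C\alpha\sqrt{s_i\ell}+CR_i\big).
\end{equation}
Take the Euclidean norm over $i\le p$ and apply Lemma~\ref{lem:noise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The growth conditions of the theorem are in force throughout. The first lemma gives the leading constant.

\begin{lemma}\label{lem:first}
Fix $\epsilon\in(0,1/2]$. If $d\log N\le c\epsilon^2n$ for a small absolute constant $c$, then
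\[
\cR\ge(1-o(1))(1-\epsilon)^3\,2pd\log(N/d)/n .
\]
\end{lemma}

\begin{proof}
\emph{The prior.} Call an edge set $E$ on $\{1,\dots,N\}$ admissible if every edge touches a response and all degrees are at most $d$. Then $|E|\le pd$. Draw an admissible $E$ with probability proportional to $z^{|E|}$, where $z=d\log N/N$. Let $Q$ be the number of new edges whose addition, one at a time, keeps $E$ admissible, and let $U$ be the number of responses of degree less than $d$. Deleting an edge preserves admissibility, so $\bE|E|=z\,\bE Q$. Hence $\bE Q\le pN/\log N$.

If $q\ge2p$, at most $p\le q/2$ covariates have degree $d$, so $Q\ge U(N/3-d)$. If $q<2p$, then $N<3p$ and $Q\ge U(U-d)/2$, so Jensen's inequality gives $\bE U(\bE U-d)\le6p^2/\log N$. Since $d=o(N)$, we have $\bE U=o(p)$ in both cases.

Give the edges independent fair signs, and let $A$ be the signed adjacency matrix. Put
\[
\Omega_A=I+\mu A,\qquad\mu^2=2(1-\epsilon)\log(N/d)/n .
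\]
Let $P_A$ be the law of $n$ observations with precision matrix $\Omega_A$, or with precision matrix $I$ if $\Omega_A$ is not positive definite. By \citet[Theorem~1.1 and Corollary~3.2]{BvH}, a random signing of a graph with $N$ vertices and degrees at most $d$ has expected spectral norm at most $C(\sqrt d+\sqrt{\log N})$. With this $C\ge1$, let $\zeta=2C\mu(\sqrt d+\sqrt{\log N})$, and call $A$ good if $\mu\|A\|_2\le\zeta$. Then $A$ is good with probability at least $1/2$. By our assumptions, $\zeta$ is eventually at most a small constant times $\epsilon$. For good $A$ we thus have $\Omega_A\in\mathcal G(d,\Lambda)$, and $\Omega_A$ stays positive definite when one edge is deleted.

\emph{Few edges can be found.} Let $A$ be good, let $e$ be one of its edges, and let $A'$ be $A$ with $e$ deleted. The matrix $\Omega_A^{-1}(\Omega_A-\Omega_{A'})$ has two nonzero eigenvalues $x_1,x_2$, which are real and at most $\mu/(1-\zeta)$ in absolute value. Under $P_A$, the variable $\log(dP_A/dP_{A'})$ has mean
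\[
\frac n2\sum_{j=1}^2\big(-\log(1-x_j)-x_j\big)\le(1+C\zeta)\frac{n\mu^2}{2}\le(1-3\epsilon/4)\log(N/d)
\]
and variance $n(x_1^2+x_2^2)/2\le C\log(N/d)$. Put $T=(N/d)^{1-\epsilon/2}$. By Chebyshev's inequality, every event $F$ satisfies
\[
P_A(F)\le o(1)+T\,P_{A'}(F),
\]
uniformly in $A$, $e$ and $F$. Let $\hat E$ be any data-dependent edge set of size at most $(1+\epsilon^{-2})pd$, and take $F=\{e\in\hat E\}$. The prior mass of $A$ is $z/2$ times that of $A'$, and for a given $e$ each $A'$ arises from at most two matrices $A$. Summing over $A$ and $e$ gives
\begin{equation}\label{eq:found}
\bE\big[\,|E\cap\hat E|\,\one_{\{A\text{ good}\}}\big]\le o(pd)+zT(1+\epsilon^{-2})pd=o(pd),
\end{equation}
because $zT\le N^{-\gamma\epsilon/2}\log N$.

\emph{The loss.} Given an estimator, let $\hat E$ consist of the pairs $\{i,j\}$ with $i\le p$, $j\ne i$ and $|\hat\Theta_{ij}|>\epsilon\mu$. Replace it by the empty set if it has more than $(1+\epsilon^{-2})pd$ elements. Suppose that $A$ is good and the squared error is at most $pd\mu^2$. Then at most $pd/\epsilon^2$ selected pairs lie outside $E$, so no replacement occurs, and
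\[
\|\hat\Theta-\Theta^*\|_F^2\ge(1-\epsilon)^2\mu^2\big((p-U)d-2|E\cap\hat E|\big).
\]
By \eqref{eq:found}, $\bE U=o(p)$ and Markov's inequality, with probability at least $1/2-o(1)$ the matrix $A$ is good and the squared error is at least $(1-o(1))(1-\epsilon)^2pd\mu^2$. All error terms are uniform in the estimator. Hence, for some good $A$, this loss has $P_A$-probability above $1/4$.
\end{proof}

The second lemma gives the term that depends on the spectrum.

\begin{lemma}\label{lem:second}
If $m\ge2$, $d\le N^{1/2-\gamma}$ and $N\ge pd/m$, then $\cR\ge c\gamma^2pm\,(d\log N/n)^2$ for large $N$.
\end{lemma}

\begin{proof}
\emph{The prior.} Let $r=\lfloor m/2\rfloor\ge m/3$, $h=\lfloor d/2\rfloor\ge d/3$ and $G=\max\{1,\lfloor p/(4r)\rfloor\}$. Divide the first $Gr$ coordinates into consecutive blocks $J_1,\dots,J_G$ of size $r$. Each block contains $r'=\min\{p,r\}$ responses, and
\[
Gr'\ge p/8,\qquad G(r+h)\le Gd\le\max\{d,\,3pd/(4m)\}\le3N/4 .
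\]
Let $\Omega^0$ be block diagonal, equal to $(I+\one\one^\top)/4$ on each $J_g$ and to $I/2$ on the other coordinates. Draw disjoint $h$-sets $H_1,\dots,H_G$ uniformly from these other coordinates, and draw independent fair bits $x_1,\dots,x_G$. Define
\[
u_g=\frac12\sqrt{\frac{1+r}{r}}\,\one_{J_g},\qquad v_g=\frac{\one_{H_g}}{\sqrt{2h}},\qquad\rho=\sqrt{\frac{\gamma h\log N}{2n}}\le\frac12,
\]
and
\[
\Omega^*=\Omega^0+\sum_{g=1}^Gx_g\,\frac{\rho^2(u_gu_g^\top+v_gv_g^\top)-\rho(u_gv_g^\top+v_gu_g^\top)}{1-\rho^2}.
\]
Under $\Omega^0$, the $2G$ variables $u_g^\top Z$ and $v_g^\top Z$ are independent standard normals. Setting $x_g=1$ gives the $g$th pair correlation $\rho$. The eigenvalues of $(\Omega^0)^{-1}\Omega^*$ belong to $\{1,1/(1+\rho),1/(1-\rho)\}$, so $\frac23\Omega^0\preceq\Omega^*\preceq2\Omega^0$. Hence $M\le1$ and $L\le(1+r)/2\le\Lambda$. Every row has at most $r+h-1\le d$ nonzero entries off the diagonal, so $\Omega^*\in\mathcal G(d,\Lambda)$.

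\emph{No bit can be recovered.} Fix $g$ and condition on $(x_{g'},H_{g'})$ for all $g'\ne g$. Then $H_g$ is a uniform $h$-subset of a set of at least $N/4$ coordinates. Let $P_0$ be the law of the sample when $x_g=0$, and let $\mathcal L_H$ be the likelihood ratio of $\{x_g=1,H_g=H\}$ to $P_0$. By Mehler's formula, the ratio for one observation is $\sum_{j\ge0}\rho^j\mathrm{He}_j(u_g^\top Z)\mathrm{He}_j(v_g^\top Z)$, where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials. Under $P_0$, the variables $v_g^\top Z$ built from two sets $H$ and $H'$ have correlation $|H\cap H'|/h$ and are independent of $u_g^\top Z$. Therefore
\[
\bE_{P_0}[\mathcal L_H\mathcal L_{H'}]=\big(1-\rho^2|H\cap H'|/h\big)^{-n}\le e^{2n\rho^2|H\cap H'|/h}=N^{\gamma|H\cap H'|}.
\]
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \citep[Theorem~4]{Hoe}. The average of the last display over independent $H$ and $H'$ is thus at most
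\[
(1+4hN^{\gamma-1})^h\le\exp(4N^{-\gamma})=1+o(1).
\]
So the chi-square divergence of the mixture from $P_0$ tends to zero, and hence so does the total variation distance. For large $N$, every guess of $x_g$ is wrong with probability at least $0.45$.

\emph{The loss.} Consider the $r'\times r$ submatrix of $\Theta^*$ whose rows and columns lie in $J_g$. It depends on $x_g$ only, and each of its entries moves by at least $\rho^2/4$ when $x_g$ changes. Guess $x_g$ by choosing the value whose submatrix is nearer to that of $\hat\Theta$. A wrong guess costs at least $r'r\rho^4/64$ in squared error. The fraction of wrong guesses has mean at least $0.45$, so it exceeds $0.2$ with probability at least $0.25/0.8>1/4$. On that event the squared error is at least $Gr'r\rho^4/320\ge c\gamma^2pm(d\log N/n)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Apply Theorem~\ref{thm:main} with $\eta=1/4$ and $k=d$. On $\mathcal G(d,\Lambda)$ we have $s\le pd$, $M_y\le M\le1$ and $L_d\le2m$. In case (a), let $\alpha\to0$ so slowly that $md\ell/(\alpha^2n)\to0$. Then eventually $\bar M\le1$, and $B^2\le(2+o(1))\,pd\log(N/d)$ because $\log(N/d)\ge\gamma\log N\to\infty$. The matching lower bound is Lemma~\ref{lem:first}, with $\epsilon$ arbitrarily small.

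In case (b), the upper bound follows with $\alpha=1$. For the lower bound, combine Lemma~\ref{lem:first} at $\epsilon=1/2$ with Lemma~\ref{lem:second}. If $m=1$ the first lemma suffices, since $d\log N\le c_1n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

We use the following result of \citet[Theorem~1]{RWY}. If an $n\times N$ matrix $W$ has independent $\cN(0,\Gamma)$ rows and $\max_j\Gamma_{jj}\le1$, then with probability at least $1-Ce^{-cn}$,
\[
\|Wv\|_2/\sqrt n\ge\tfrac14\|\Gamma^{1/2}v\|_2-9\sqrt{\log N/n}\,\|v\|_1\qquad\text{for all }v.
\]
Apply it to the data matrix with column $j$ divided by $(\Sigma^*_{jj})^{1/2}$; the failure probability is at most $\eta/4$. We work on this event and on those of Lemmas~\ref{lem:event} and~\ref{lem:noise}. Lemma~\ref{lem:event}(c) gives $w_j^2/\Sigma^*_{jj}\in[1/2,2]$, so in every row
\begin{equation}\label{eq:RE}
\|u\|_\Sigma\le4\|Du\|_2/\sqrt n+C\sqrt{\ell/n}\,\|u\|_w\qquad\text{for all }u .
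\end{equation}

\emph{The pilot.} This part is the usual analysis of the square-root Lasso. Lemma~\ref{lem:event}(a), with part (b) applied to single columns, gives $|\varepsilon^\top D\delta|\le6\sqrt\ell\,\|\varepsilon\|_2\|\delta\|_w$. By convexity of the norm and optimality of $\check\theta$,
\[
-6\sqrt\ell\,\|\delta\|_w\le\|\hat\varepsilon\|_2-\|\varepsilon\|_2\le12\sqrt\ell\,\big(\|\delta_{S_i}\|_w-\|\delta_{\bar S_i}\|_w\big).
\]
Hence $\|\delta_{\bar S_i}\|_w\le3\|\delta_{S_i}\|_w$, and so $|\delta_{\bar S_i}|_*\le6|\delta_{S_i}|_*$. The definition of $\kappa$ gives $\|\delta\|_w\le C\sqrt{\kappa s_i}\,\|\delta\|_\Sigma$. Since $n\ge C_0\kappa s_i\ell$, inequality \eqref{eq:RE} turns this into $\|\delta\|_w\le C\sqrt{\kappa s_i/n}\,\|D\delta\|_2$. Next,
\[
\|D\delta\|_2^2=\|\hat\varepsilon\|_2^2-\|\varepsilon\|_2^2+2\varepsilon^\top D\delta\le36\sqrt\ell\,\|\varepsilon\|_2\|\delta\|_w+144\,\ell\,\|\delta\|_w^2,
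\]
and the last term is at most $\|D\delta\|_2^2/2$. With $g_i=\kappa s_i\sqrt{\ell/n}$, we conclude that
\begin{equation}\label{eq:lasso}
\|\delta\|_w\le C\sigma g_i,\qquad\|D\delta\|_2^2\le C\sigma^2g_i\sqrt{n\ell},\qquad\Delta_i\le Cg_i\sqrt{\ell/n},
\end{equation}
where $C$ does not depend on $C_0$. In particular $|\hat\sigma/\sigma-1|\le C\sqrt{\ell/n}+\Delta_i\le\alpha/2$.

\emph{The correction.} For $V^*=DK/n$, Lemma~\ref{lem:event}(c) with $h=2$ gives
\[
|(V^{*\top}D-I)_{jj'}|\le13\sqrt{2K_{jj}\Sigma^*_{j'j'}\,\ell/n}\le26\,w_{j'}\sqrt{M\ell/n}.
\]
Together with \eqref{eq:col}, this shows that $\hat a\le(1+\alpha)M$.

\emph{Rows that are not hubs.} Here $g_i\le\alpha/\sqrt{C_0}$. By \eqref{eq:entry} and \eqref{eq:lasso},
\[
\|b\|_\infty\le26\sqrt{\hat a\ell/n}\,\|\delta\|_w\le\alpha\nu\sqrt\ell ,
\]
so Lemma~\ref{lem:soft} applies with $b'=0$. By \eqref{eq:lasso} we also have $\theta^*\in\mathcal C$. Since $\mathcal C$ is closed and convex, the projection does not increase $\|\hat\theta-\theta^*\|_2$. Finally,
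\[
\Delta_i\|\Theta^*_{i\cdot}\|_2\le Cg_i\sqrt{M_yM(1+s_i)\ell/n}\le C\alpha\sqrt{M_yMs_i\ell/n},
\]
where we used that $g_i=0$ if $s_i=0$. Lemma~\ref{lem:row} now gives \eqref{eq:rowfinal} with $M$ in place of $\bar M$.

\emph{Hubs.} Here $\alpha<\sqrt{C_0}\,g_i$. Since $\hat\theta\in\mathcal C$, the vector $u=\hat\theta-\theta^*$ obeys the first two bounds of \eqref{eq:lasso}, with a larger absolute constant. By \eqref{eq:RE} and $\kappa s_i\ell\le n$,
\[
\|u\|_2\le\sqrt L\,\|u\|_\Sigma\le C\sigma\sqrt L\left(\sqrt{\frac{\kappa s_i\ell}{n}}+\frac{\kappa s_i\ell}{n}\right)\le C\sigma\sqrt{\frac{L\kappa s_i\ell}{n}} .
\]
Also $\Delta_i\|\Theta^*_{i\cdot}\|_2\le C\sqrt{M_yL}\,\kappa s_i\ell/n$. Lemma~\ref{lem:row} therefore gives
\[
\|\hat\Theta_{i\cdot}-\Theta^*_{i\cdot}\|_2\le C\sqrt{M_yL\kappa s_i\ell/n}+4R_i\sqrt{M_yM/n}.
\]
Taking the Euclidean norm over all rows and applying Lemma~\ref{lem:noise} proves the theorem. \qed

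\end{document}
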